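\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\p}{\mathfrak p}
\newcommand{\q}{\mathfrak q}
\newcommand{\ch}{\mathfrak c}
\newcommand{\bp}{\mathbf p}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Gam}{Gam}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title[Multiaffine Dirichlet priors]{Multiaffine Dirichlet priors and the limits of the $\cP$-Dirichlet characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
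Massam and Weso\l owski characterized the $\cP$-Dirichlet prior by parameter independence for every DAG in a separating family $\cP$ of moral DAGs. We keep this assumption for one DAG. For the others we require only that each conditional probability vector, taken alone, be independent of the marginal table of its parents. We classify all such priors on any decomposable graph, assuming that the cell probabilities are positive and that no conditional probability of the first DAG is constant. No density is assumed.

The solutions are deformations of $\cP$-Dirichlet laws by homogeneous multiaffine polynomials with the half-plane property. Explicit examples come from Wishart matrices. The deformation is possible only at an explicit set of \emph{free} vertices, which contains the sinks of the first DAG. Consequently, the $\cP$-Dirichlet characterization holds under the weaker assumption if and only if every free variable is binary. The proof rests on a Lukacs-type theorem for randomly weighted averages.
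\end{abstract}

\maketitle

\section{Introduction}
A discrete model Markov with respect to a directed acyclic graph (DAG) is parametrized by the vectors
\begin{equation}\label{vectors}
\theta_{v|k}=\big(p(X_v=j\mid X_{\p_v}=k),\ j\in\I_v\big),
\end{equation}
one for each vertex $v$ and each configuration $k$ of its parents $\p_v$. In Bayesian inference these vectors are usually taken to be independent and Dirichlet distributed. The first assumption, called parameter independence, implies the second when it is made for sufficiently many equivalent DAGs. Geiger and Heckerman (1997) proved this for complete graphs and positive densities. Bobecka and Weso\l owski (2009) removed the density assumption for two-way tables. Massam and Weso\l owski (2016) treated every decomposable skeleton: parameter independence for a separating family $\cP$ of moral DAGs forces the law which they named the $\cP$-Dirichlet.

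How much of this independence is needed? For two variables and positive densities, Geiger and Heckerman (1995, Section 4) observed that global independence in both directions is not enough, but that it becomes enough when local independence is added in one direction. Rusakov and Geiger (2001) studied the same question for complete DAGs on more variables. These are the closest results to ours. They suggest keeping parameter independence for the one DAG in which the prior is specified, and weakening what is asked of the others.

For the other DAGs we ask only that each single vector $\theta_{v|k}$ be independent of the marginal table of $X_{\p_v}$. We call this \emph{parental independence}. It follows from global independence alone. Its statistical meaning is that a sample in which only the parents of $v$ are recorded never changes the law of $\theta_{v|k}$.

The following example shows that new priors appear. Take the uniform distribution on $m\times3$ probability tables, and condition on the event that each of the $m$ normalized rows lies in the disc inscribed in the probability triangle. The row sums and the normalized rows are obviously still independent. It turns out that each normalized column is also still independent of the vector of column sums.

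Our first contribution is a family of distributions $\Dir(\alpha;Q)$ which explains this example. Here $Q$ is a homogeneous multiaffine polynomial. The monomial $Q=\prod_jz_j$ gives the classical Dirichlet, and the disc corresponds to $Q=(z_1z_2+z_1z_3+z_2z_3)/3$.

Our second and main contribution, Theorem \ref{main}, is that these distributions give \emph{all} solutions, for every decomposable graph and every separating family, under the positivity and non-degeneracy conventions of Section \ref{prelim}. The parameters $\alpha$ must be those of a $\cP$-Dirichlet law, and $Q$ can differ from the monomial only at vertices which we call free. It follows that the theorem of Massam and Weso\l owski extends to our weaker hypothesis exactly when all free variables are binary. In particular, if a sink of the first DAG has three or more levels, there are counterexamples with a density, even when $\cP$ consists of all moral DAGs. For priors with full support the extension always holds.

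Several ingredients have a history. Multivariate gamma laws built from Wishart matrices go back to Krishnamoorthy and Parthasarathy (1951). Laplace transforms which are powers of multiaffine polynomials occur in the classification of diagonal exponential families by Bar-Lev et al.\ (1994), and the differential equations in Section \ref{prooftable} are a special case of theirs. The existence of such transforms is the complete monotonicity problem of Scott and Sokal (2014). Theorem \ref{lukacs} is a relative of the theorem of Lukacs (1955), but its summands are dependent. For a version of the Lukacs theorem with independent vector summands, see Bobecka and Weso\l owski (2004). The use of ratios of moments follows Bobecka and Weso\l owski (2009) and Massam and Weso\l owski (2016). Comparing two DAGs by removing sinks one at a time is a device used by Chickering (2002).

Section \ref{prelim} fixes the notation and Section \ref{family} introduces the new distributions. Two-way tables are treated in Section \ref{tables}. Section \ref{char} contains the main theorem, its consequences and some special cases. The longer proofs are in the Appendix.

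\section{Preliminaries}\label{prelim}
\subsection{Graph theoretical notions}
Let $G=(V,E)$ be a decomposable graph. All DAGs have skeleton $G$ and are moral, that is, the parents of each vertex are pairwise adjacent. We identify a DAG with its parent function $\p$. We write $\ch_v$ for the set of children of $v$ in $\p$, and $\q_v=\p_v\cup\{v\}$. A sink is a vertex without children. A family $\cP$ is \emph{separating} if no vertex has the same parents in all members of $\cP$.

\begin{definition}
Fix a DAG $\p$. A DAG $\p'$ \emph{binds} the vertex $v$ if $\p'$ reverses some arrow $y\to x$ of $\p$ with $y\in\q_v$ and $x\in\ch_v$. Given $\cP\ni\p$, a vertex is \emph{free} if no member of $\cP$ binds it.
\end{definition}

Every sink of $\p$ is free. We also note that
\begin{equation}\label{same}
\p'_v=\p_v\quad\Longrightarrow\quad\p'\text{ does not bind }v.
\end{equation}
Indeed, $v$ then has the same parents and children in both DAGs. So $y=v$ is impossible, and $y\in\p_v$ would give the cycle $y\to v\to x\to y$ in $\p'$.

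\subsection{Independence properties of priors}
The variable $X_v$ takes values in a finite set $\I_v$ with $|\I_v|\ge2$, and $\I_A=\prod_{v\in A}\I_v$. A \emph{prior} is the law of a random probability table $\bp$ on $\I_V$ which has strictly positive entries and is Markov with respect to $G$. We write $\bp^A$ for its marginal table on $\I_A$. Such a table factorizes along every moral DAG $\p$, and we call the corresponding vectors \eqref{vectors} its $\p$-vectors. For an array $x$ we denote by $|x|$ the sum of its entries. Gamma variables have scale one unless stated otherwise.

\begin{definition}
\emph{Parameter independence} holds for $\p$ if the $\p$-vectors are mutually independent and no coordinate of any of them is almost surely constant.
\end{definition}

Thus non-degeneracy is understood coordinate by coordinate throughout the paper.

\begin{definition}
\emph{Parental independence} holds for $\p$ at $v$ if, for each $k\in\I_{\p_v}$, the vector $\theta_{v|k}$ is independent of $\bp^{\p_v}$. It holds for $\p$ if it holds at every vertex.
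\end{definition}

The table $\bp^{\p_v}$ is a function of the vectors at the ancestors of $v$. Hence parameter independence implies parental independence. The interpretation given in the introduction follows because the likelihoods of samples from $X_{\p_v}$ are the monomials in $\bp^{\p_v}$.

A prior is \emph{$\p$-Dirichlet} if its $\p$-vectors are independent with laws $\Dir(\alpha_{v|k})$. We call the $\alpha_{v|k}$ its $\p$-parameters. It is \emph{$\cP$-Dirichlet} if it is $\p$-Dirichlet for all $\p\in\cP$. For any positive array on $\I_V$, the associated hyper Dirichlet law of Dawid and Lauritzen (1993) is $\p$-Dirichlet for every $\p$, and $\alpha_{v|k}(j)$ is the entry $(k,j)$ of the $\q_v$-margin of the array.

\section{Multiaffine Dirichlet distributions}\label{family}
\begin{definition}
A \emph{shape} on a finite set $J$ is a homogeneous polynomial $Q(z_j,\,j\in J)$ of total degree at least two, of degree exactly one in each variable, with non-negative coefficients and with $Q(\one)=1$. The shape $\prod_jz_j$ is called \emph{trivial}.
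\end{definition}

Write $Q=\prod_hQ_h$ with $Q_h$ irreducible and $Q_h(\one)=1$. The factors involve disjoint sets of variables $J_h$, which we call \emph{blocks}. Each factor is homogeneous with non-negative coefficients. Put
$$\lambda_j=\partial_jQ(\one)\in(0,1].$$
By Euler's identity, $\sum_{j\in J_h}\lambda_j=\deg Q_h$. So $Q$ is trivial if and only if all $\lambda_j$ equal one. If $|J|=2$, the trivial shape is the only one.

\begin{definition}
A vector $\alpha\in(0,\infty)^J$ is \emph{admissible} for $Q$ if there are numbers $b_h$ with $\alpha_j=b_h\lambda_j$ for $j\in J_h$, and a random vector $Y$ in $[0,\infty)^J$ with
\begin{equation}\label{LT}
\E\,e^{-t\cdot Y}=\prod_hQ_h(\one+t)^{-b_h},\qquad t\in[0,\infty)^J.
\end{equation}
We then write $Y\sim\Gam(\alpha;Q)$. The law of $Y/|Y|$ is the \emph{multiaffine Dirichlet} distribution $\Dir(\alpha;Q)$.
\end{definition}

Admissibility is understood whenever this notation is used. For the trivial shape every $\alpha$ is admissible, and we obtain $\Dir(\alpha)$. The degree one case is excluded for the following reason:
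\begin{equation}\label{linear}
\E\,e^{-t\cdot Y}=(1+\lambda\cdot t)^{-b}\quad\Longrightarrow\quad Y/|Y|\text{ is constant},
\end{equation}
since $Y$ is then a gamma multiple of the vector $\lambda$.

\begin{lemma}\label{basic}
Let $Y\sim\Gam(\alpha;Q)$, $\theta=Y/|Y|$ and $a=|\alpha|$.
\begin{enumerate}
\item[(a)] $|Y|$ is gamma with parameter $a$ and is independent of $\theta$.
\item[(b)] $\theta_j/\lambda_j\sim\Beta(b_h,a-b_h)$ for $j\in J_h$. In particular $\E\,\theta=\alpha/a$.
\item[(c)] The law of $\theta$ determines $\alpha$ and $Q$.
\item[(d)] If $Y'\sim\Gam(\alpha';Q)$ is independent of $Y$, then $Y+Y'\sim\Gam(\alpha+\alpha';Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{LT}, $Y_j/\lambda_j$ is gamma with parameter $b_h$, so $Y_j>0$. We have $a=\sum_hb_h\deg Q_h$, and homogeneity gives
$$\E\,e^{-x|Y|-t\cdot Y}=(1+x)^{-a}\,\E\,e^{-t\cdot Y/(1+x)},\qquad x\ge0.$$
Thus tilting the law of $Y$ by $e^{-x|Y|}$ only rescales $Y$. Hence $\E f(\theta)e^{-x|Y|}=(1+x)^{-a}\E f(\theta)$ for bounded $f$, which is (a).

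It follows that $\E\,\theta_j^n=\lambda_j^n(b_h)_n/(a)_n$, where $(a)_n$ is the rising factorial. Since $\deg Q\ge2$, we have $a>b_h$, and (b) follows.

By (b), the law of $\theta_j$ determines $\lambda_j$, $a$ and the exponent $b_h$ of the block containing $j$. By (a), the law of $\theta$ then determines \eqref{LT}. The logarithmic derivative of \eqref{LT} in $t_j$ is $-b_h\,\partial_j\log Q(\one+t)$, so $Q$ is determined too. Part (d) is immediate.
\end{proof}

\begin{example}\label{wishart}
Let $x_1,\dots,x_l$ be non-zero vectors in $\mathbb R^n$, $n\ge2$, with $\sum_jx_jx_j^{\top}=I$. By the Cauchy--Binet formula,
$$Q(z)=\det\Big(\sum_jz_jx_jx_j^{\top}\Big)$$
is a shape of degree $n$, with $\lambda_j=\|x_j\|^2$. For $b>(n-1)/2$ let $W$ be a Wishart matrix with density proportional to $(\det W)^{b-(n+1)/2}e^{-\tr W}$. Its Laplace transform is $\det(I+T)^{-b}$. Therefore
$$\big(x_j^{\top}Wx_j/\tr W,\ j=1,\dots,l\big)\sim\Dir(b\lambda;Q).$$

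For $l\ge3$ take $n=l-1$, and let $x_j$ be the projections of the unit vectors of $\mathbb R^l$ on the hyperplane orthogonal to $\one$. Then $\lambda_j=1-1/l$. The Gram matrix of the matrices $x_jx_j^{\top}$ has diagonal entries $(1-1/l)^2$ and off-diagonal entries $1/l^2$, so it is non-singular. Hence this law has a density on the simplex.

If $l=3$ and $b=3/2$, then $\alpha=(1,1,1)$ and $W/\tr W$ is uniform on the disc of positive definite $2\times 2$ matrices of trace one. So $\Dir(\alpha;Q)$ is the uniform law on the inscribed disc $\{\theta:\sum_j\theta_j^2\le1/2\}$.
\end{example}

\section{Two-way tables}\label{tables}
We begin with a single column. In the next theorem one may read $r$ as a vector of prior probabilities and $c_i$ as likelihoods. Then $s$ is the evidence and $u$ is the vector of posterior probabilities.

\begin{theorem}\label{lukacs}
Let $r=(r_1,\dots,r_m)$, $m\ge2$, be a random probability vector with positive coordinates. Let $c_1,\dots,c_m$ be positive, bounded, non-constant random variables, with $r,c_1,\dots,c_m$ independent. Put
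$$s=\sum_ir_ic_i,\qquad u=(r_1c_1,\dots,r_mc_m)/s.$$
Then $s$ and $u$ are independent if and only if there are $\lambda>0$ and $0<b_i<a_i$ such that
$$r\sim\Dir(a_1,\dots,a_m),\qquad c_i/\lambda\sim\Beta(b_i,a_i-b_i).$$
In that case $u\sim\Dir(b_1,\dots,b_m)$.
\end{theorem}

Now let $T=(T_{ij})$ be a random probability table with positive entries, rows $i=1,\dots,m$ and columns $j\in J$, where $m,|J|\ge2$. Write
$$T_{ij}=r_ic_{ij}=s_ju_{ij},$$
where $r$ and $s$ are the vectors of row and column sums. Thus $c_i=(c_{ij})_j$ is a normalized row and $u_j=(u_{ij})_i$ is a normalized column.

\begin{theorem}\label{table}
Assume that $r,c_1,\dots,c_m$ are independent and that no $c_{ij}$ is constant. The following are equivalent.
\begin{enumerate}
\item[(a)] For each $j$, the vector $u_j$ is independent of $s$.
\item[(b)] $T$ has the law of $Y/|Y|$, where the rows of $Y$ are independent and $Y_i\sim\Gam(\alpha_i;Q)$ with a common shape $Q$.
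\item[(c)] $r\sim\Dir(|\alpha_1|,\dots,|\alpha_m|)$ and $c_i\sim\Dir(\alpha_i;Q)$ with a common shape $Q$.
\end{enumerate}
\end{theorem}

Both theorems are proved in the Appendix. The example in the introduction is case (c) with $\alpha_i=(1,1,1)$ and the last shape of Example \ref{wishart}.

\section{Characterizations by parental independence}\label{char}
\subsection{The general case}
In this section $\cP$ is a separating family of moral DAGs with a decomposable skeleton, and $\p\in\cP$ is fixed.

\begin{theorem}\label{main}
Assume that parameter independence holds for $\p$. Then parental independence holds for every DAG in $\cP$ if and only if the $\p$-vectors have laws
$$\theta_{v|k}\sim\Dir(\alpha_{v|k};Q_{v|k}),\qquad k\in\I_{\p_v},\ v\in V,$$
where
\begin{enumerate}
\item[(i)] the $\alpha_{v|k}$ are the $\p$-parameters of a $\cP$-Dirichlet law;
\item[(ii)] $Q_{v|k}$ depends on $k$ only through its coordinates in $\bigcap_{\p'\in\cP}\p'_v$;
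\item[(iii)] $Q_{v|k}$ is trivial unless $v$ is free.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{proofmain}. Let us call a prior a \emph{solution} if it has parameter independence for $\p$ and parental independence for every DAG in $\cP$. The first corollary says exactly when the $\cP$-Dirichlet characterization extends to solutions.

\begin{corollary}\label{limit}
If every free vertex is binary, every solution is $\cP$-Dirichlet. Otherwise there is a solution which is not $\cP$-Dirichlet and whose $\p$-vectors have a joint density. In either case, a solution is $\cP$-Dirichlet as soon as each $\p$-vector at a free vertex has the whole simplex as its support.
\end{corollary}
\begin{proof}
Shapes on two levels are trivial. By Lemma \ref{basic}(b), full support forces $\lambda_j=1$ for all $j$, so it also makes a shape trivial. This gives the first and last statements.

Let $v$ be free with $l\ge3$ levels. Take the $\p$-parameters of the hyper Dirichlet law associated with a large constant array. At $v$ use, for every $k$, the shape of degree $l-1$ from Example \ref{wishart}. The $\alpha_{v|k}$ are large multiples of $\lambda$, so they are admissible. Use trivial shapes elsewhere. By Theorem \ref{main} this defines a solution. It has a density, and it is not $\p$-Dirichlet because the coordinates of $\theta_{v|k}$ never exceed $1-1/l$.
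\end{proof}

Next we bound the additional prior confidence that the new solutions can express. We measure the dispersion of a random probability vector by its expected chi-square distance from its mean,
$$\kappa(\theta)=\sum_j\Var(\theta_j)/\E\,\theta_j.$$

\begin{corollary}\label{disp}
For every solution,
$$\kappa(\theta_{v|k})=\frac{\deg Q_{v|k}-1}{|\alpha_{v|k}|+1}.$$
Hence $\kappa(\theta_{v|k})$ lies between $1/(|\I_v|-1)$ and $1$ times its value under the $\cP$-Dirichlet law in (i). At every free vertex both bounds are attained by some solution.
\end{corollary}
\begin{proof}
By Lemma \ref{basic}(b), $\E\,\theta_j^2/\E\,\theta_j=(\alpha_j+\lambda_j)/(|\alpha|+1)$. Sum over $j$ and subtract one. The bounds follow from $2\le\deg Q\le l$, where $l=|\I_v|$. The trivial shape attains the upper bound. For the lower bound, repeat the preceding construction with
$$x_j=\sqrt{2/l}\,\big(\cos(\pi j/l),\sin(\pi j/l)\big)\in\mathbb R^2.\qedhere$$
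\end{proof}

Finally we identify the shapes which occur. A polynomial has the \emph{half-plane property} if it has no zero at which all variables have positive real part. A function on $(0,\infty)^l$ is completely monotone if and only if it is the Laplace transform of a positive measure on $[0,\infty)^l$. We use two results about a real polynomial $P$ which is positive on $(0,\infty)^l$.
\begin{itemize}
\item If $P^{-b}$ is completely monotone for some $b>0$, then $P$ has the half-plane property (Scott and Sokal, 2014, Corollary 2.3).
\item If $P$ is homogeneous and has the half-plane property, then $P^{-b}$ is completely monotone for all $b\ge4096\,l^2$ (Wei, 2026).
\end{itemize}
The second result is from a recent preprint. It is used only for the ``if'' part of the next corollary.

\begin{corollary}\label{shapes}
Let $v$ be free. A shape $Q$ on $\I_v$ occurs at $v$ in some solution if and only if it has the half-plane property.
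\end{corollary}
\begin{proof}
If $Q$ occurs, each $Q_h^{-b_h}$ is completely monotone, by \eqref{LT} and homogeneity. So each $Q_h$ has the half-plane property, and so does $Q$.

Conversely, if $Q$ has this property, then $b\lambda$ is admissible for all large $b$. Repeat the construction of Corollary \ref{limit} with the array whose entry at the cell $i\in\I_V$ is $A\lambda_{i_v}$, where $A$ is large.
\end{proof}

These polynomials are the generating polynomials of homogeneous strongly Rayleigh measures (Borcea, Br\"and\'en and Liggett, 2009), and Example \ref{wishart} corresponds to determinantal measures.

\subsection{Special cases}
\subsubsection{All moral DAGs}
Let $G$ be connected with at least two vertices, and let $\cP$ consist of all moral DAGs. Every vertex is the source of some moral DAG, so every arrow of $\p$ is reversed in some member of $\cP$. The free vertices are therefore the sinks of $\p$, and the intersection in (ii) is empty. A solution carries one shape for each sink.

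\subsubsection{Trees and chains}
Let $G$ be a tree and let $\cP$ consist of the DAGs rooted at the leaves. Massam and Weso\l owski showed that the $\cP$-Dirichlet is then the hyper Dirichlet. The free vertices are the leaves other than the root of $\p$. For the chain $1\to2\to\dots\to d$, parental independence for the reversed chain thus forces the hyper Dirichlet if and only if $X_d$ is binary. The numbers of levels of the other variables play no role.

\subsubsection{Complete graphs}
Let $\cP$ consist of the orders $(1,\dots,d)$ and $(d,1,\dots,d-1)$ used by Geiger and Heckerman. If $\p$ is the first order, the only free vertex is $d$, and it carries a single shape. If $\p$ is the second, the only free vertex is $d-1$, and its shape may depend on the levels of $X_1,\dots,X_{d-2}$.

A free vertex need not be a sink. For $\p=(1,2,3,4)$ and the second order $(2,1,4,3)$, the free vertices are $2$ and $4$.

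\section{Conclusion}
With parameter independence for one DAG, parental independence for a separating family already imposes all the constraints of the $\cP$-Dirichlet on the parameters $\alpha$. It does not impose the Dirichlet form. What remains is a choice of multiaffine polynomials at the free vertices, and this choice can reduce the dispersion at $v$ by a factor of at most $|\I_v|-1$. We have not determined the exact set of admissible exponents for a given irreducible polynomial. That is the complete monotonicity problem studied by Scott and Sokal.

\bigskip
\noindent{\bf References}
{\small
\begin{enumerate}
\item {\sc Bar-Lev, S.K., Bshouty, D., Enis, P., Letac, G., Lu, I.-L., Richards, D.}, The diagonal multivariate natural exponential families and their classification. {\em J. Theoret. Probab.} {\bf 7} (1994), 883--929.
\item {\sc Bobecka, K., Weso\l owski, J.}, Multivariate Lukacs theorem. {\em J. Multivariate Anal.} {\bf 91} (2004), 143--160.
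\item {\sc Bobecka, K., Weso\l owski, J.}, Moments approach to characterizations of Dirichlet tables through neutralities. {\em Publ. Math. Debrecen} {\bf 74} (2009), 321--339.
\item {\sc Borcea, J., Br\"and\'en, P., Liggett, T.M.}, Negative dependence and the geometry of polynomials. {\em J. Amer. Math. Soc.} {\bf 22} (2009), 521--567.
\item {\sc Chickering, D.M.}, Optimal structure identification with greedy search. {\em J. Mach. Learn. Res.} {\bf 3} (2002), 507--554.
\item {\sc Dawid, A.P., Lauritzen, S.L.}, Hyper Markov laws in the statistical analysis of decomposable graphical models. {\em Ann. Statist.} {\bf 21} (1993), 1272--1317.
\item {\sc Geiger, D., Heckerman, D.}, A characterization of the Dirichlet distribution with application to learning Bayesian networks. {\em Proc. 11th Conf. on Uncertainty in Artificial Intelligence} (1995). arXiv:1302.4949.
\item {\sc Geiger, D., Heckerman, D.}, A characterization of the Dirichlet distribution through global and local parameter independence. {\em Ann. Statist.} {\bf 25} (1997), 1344--1369.
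\item {\sc Krishnamoorthy, A.S., Parthasarathy, M.}, A multivariate gamma-type distribution. {\em Ann. Math. Statist.} {\bf 22} (1951), 549--557.
\item {\sc Lukacs, E.}, A characterization of the gamma distribution. {\em Ann. Math. Statist.} {\bf 26} (1955), 319--324.
\item {\sc Massam, H., Weso\l owski, J.}, A new prior for discrete DAG models with a restricted set of directions. {\em Ann. Statist.} {\bf 44} (2016), 1010--1037. arXiv:1412.0972.
\item {\sc Rusakov, D., Geiger, D.}, On parameter priors for discrete DAG models. {\em Proc. 8th Int. Workshop on Artificial Intelligence and Statistics}, PMLR {\bf R3} (2001), 259--264.
\item {\sc Scott, A.D., Sokal, A.D.}, Complete monotonicity for inverse powers of some combinatorially defined polynomials. {\em Acta Math.} {\bf 213} (2014), 323--392.
\item {\sc Wei, D.}, Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity. Preprint (2026), arXiv:2609.31592.
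\end{enumerate}}

\section{Appendix}
\subsection{Proof of Theorem \ref{lukacs}}
For sufficiency, take independent gamma variables $g_i$ and $g_i'$ with parameters $b_i$ and $a_i-b_i$. We may realize $r=(g+g')/|g+g'|$ and $c_i=\lambda g_i/(g_i+g_i')$. Then $u=g/|g|$ has law $\Dir(b_1,\dots,b_m)$ and is independent of $s=\lambda|g|/|g+g'|$.

The proof of necessity has four parts. In {\bf (a)} and {\bf (b)} we turn the moments into those of an auxiliary random probability vector $\omega$. In {\bf (c)} we obtain a growth estimate, and in {\bf (d)} we use it to show that $\omega$ is constant.

\smallskip
{\bf (a)} For $n\in\{0,1,\dots\}^m$ and $t=0,1,\dots$ put
$$R(n)=\E\prod_ir_i^{n_i},\qquad f_i(t)=\frac{\E\,c_i^{t+1}}{\E\,c_i^t},\qquad f(t)=\frac{\E\,s^{t+1}}{\E\,s^t}.$$
By the Cauchy--Schwarz inequality, $f_i$ is strictly increasing. Its limit is the essential supremum $\lambda_i$ of $c_i$. Likewise $f$ tends to the essential supremum $\lambda$ of $s$.

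Since $\prod_i(r_ic_i)^{n_i}=s^{|n|}\prod_iu_i^{n_i}$ and $s$ is independent of $u$, inserting a further factor $s$ multiplies the expectation of this product by $f(|n|)$. With $e_i$ denoting the unit vectors, we therefore have
\begin{equation}\label{two}
\sum_iR(n+e_i)=R(n),\qquad\sum_if_i(n_i)R(n+e_i)=f(|n|)R(n).
\end{equation}
Write the second identity at $n+e_j$, sum over $j$, and subtract the same identity at $n$. With $\Delta$ the forward difference, the result is
$$\sum_i\Delta f_i(n_i)R(n+2e_i)=\Delta f(|n|)R(n).$$
In particular $f$ is strictly increasing.

Take $n=te_1$ and let $t\to\infty$. Since $\Delta f(t)\to0$, we get $R(n+2e_i)/R(n)\to0$ for $i\ne1$. By Cauchy--Schwarz, $R(n+e_i)/R(n)\to0$ as well. Now \eqref{two} gives $\lambda_1=\lambda$. The same holds for every index, so after rescaling we may assume that $\lambda_i=\lambda=1$.

\smallskip
{\bf (b)} The sequences $\xi_i=1/(1-f_i)$ and $\zeta=1/(1-f)$ exceed one and increase to infinity. Define
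$$M(n)=R(n)\,\frac{\prod_{t<|n|}\zeta(t)}{\prod_i\prod_{t<n_i}\xi_i(t)}.$$
The difference of the two identities in \eqref{two}, and the first identity itself, become
\begin{equation}\label{M}
\sum_iM(n+e_i)=M(n),\qquad\sum_i\xi_i(n_i)M(n+e_i)=\zeta(|n|)M(n).
\end{equation}
We have $M>0$ and $M(0)=1$. By the first identity, there is an exchangeable sequence with values in $\{1,\dots,m\}$ for which each initial word with counts $n$ has probability $M(n)$. By de Finetti's theorem, $M(n)=\E\prod_i\omega_i^{n_i}$ for a random probability vector $\omega$.

Let $\bar\omega_i>0$ be the essential supremum of $\omega_i$. The second identity at $n=te_i$ gives
\begin{equation}\label{ratio}
\zeta(t)/\xi_i(t)\longrightarrow\bar\omega_i\qquad(t\to\infty).
\end{equation}

\smallskip
{\bf (c)} We claim that
\begin{equation}\label{growth}
0<\ell:=\limsup_{t\to\infty}\zeta(t)/t<\infty.
\end{equation}
For integers $x,y\ge0$ put
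$$H(x,y)=\E\,\omega_1^x(1-\omega_1)^y>0,\qquad\epsilon(x,y)=H(x,y+1)/H(x,y)\in(0,1).$$
Sum the second identity of \eqref{M} over $n=(x,n')$ with $|n'|=y$, using the multinomial coefficients $\binom{y}{n'}$ as weights. We obtain
\begin{equation}\label{merged}
\zeta(x+y)=\xi_1(x)\big(1-\epsilon(x,y)\big)+\eta(x,y)\,\epsilon(x,y),
\end{equation}
where
$$\eta(x,y)=\sum_{|n'|=y+1}\binom{y+1}{n'}\frac{M(x,n')}{H(x,y+1)}\sum_{i\ge2:\,n'_i\ge1}\frac{n'_i}{y+1}\,\xi_i(n'_i-1).$$
Both sums are weighted averages, and each $n'$ has a coordinate of size at least $(y+1)/m$. Hence, uniformly in $x$,
\begin{equation}\label{eta}
\eta_-(y):=\tfrac1m\min_i\xi_i(\lfloor y/m\rfloor)\ \le\ \eta(x,y)\ \le\ \max_i\xi_i(y)=:\eta_+(y).
\end{equation}

The right-hand side of \eqref{merged} takes the same value at $(x+1,y)$ and at $(x,y+1)$. Abbreviating $\epsilon'=\epsilon(x+1,y)$ and $\epsilon''=\epsilon(x,y+1)$, we have
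\begin{equation}\label{diag}
\xi_1(x+1)(1-\epsilon')+\eta(x+1,y)\epsilon'=\xi_1(x)(1-\epsilon'')+\eta(x,y+1)\epsilon''.
\end{equation}
By Cauchy--Schwarz, $\epsilon$ is non-increasing in $x$ and non-decreasing in $y$. So $q(x,y):=\epsilon''/\epsilon'\ge1$. On the other hand, \eqref{diag} implies $\xi_1(x)(\epsilon''-\epsilon')\le\eta_+(y+1)\epsilon''$. Therefore $q(x,y)\to1$ as $x\to\infty$, for each fixed $y$.

Put $\Phi(x,y)=\xi_1(x)H(x+1,y)/H(x,y+1)$. From the definitions,
$$\Phi(x+1,y)=\xi_1(x+1)\frac{1-\epsilon'}{\epsilon'},\qquad
\Phi(x,y)=\xi_1(x)\frac{1-\epsilon''}{\epsilon'}=q(x,y)\,\Phi(x,y+1).$$
Dividing \eqref{diag} by $\epsilon'$ thus gives
$$\Phi(x+1,y)-\Phi(x,y)=q(x,y)\,\eta(x,y+1)-\eta(x+1,y).$$
Average this over $x<N$, and write $\eta_N(y)=N^{-1}\sum_{x<N}\eta(x,y)$. For fixed $y$ and $N\to\infty$,
$$\Phi(N,y)/N=\eta_N(y+1)-\eta_N(y)+o(1).$$
In particular the left-hand side is bounded. Since $q\to1$, it equals $\Phi(N,0)/N+o(1)$. Now sum over $y<t$ and put $L=\limsup_N\Phi(N,0)/N$. By \eqref{eta},
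$$\eta_-(t)-\eta_+(0)\le tL\le\eta_+(t),\qquad t\ge1.$$
As $\eta_-(t)\to\infty$, we conclude that $0<L<\infty$.

The inequality $\eta_+(t)\ge tL$ and \eqref{ratio} give $\ell>0$. Also $\Phi(N,0)\ge\xi_1(N)(1-\epsilon(0,0))$, so $\xi_1(N)=O(N)$ and $\ell<\infty$. This proves \eqref{growth}.

\smallskip
{\bf (d)} For large $N$ choose $n$ with $|n|=N$ and $n_i=N\bar\omega_i/|\bar\omega|+O(1)$. By \eqref{M}, $\zeta(N)$ is a weighted average of the $\xi_i(n_i)$. So \eqref{ratio} gives
$$\zeta(N)\le\max_i\xi_i(n_i)\le(\ell+o(1))\,N/|\bar\omega|.$$
By \eqref{growth}, $|\bar\omega|\le1$. Since $|\omega|=1$, it follows that $\omega=\bar\omega$ almost surely.

Now \eqref{M} reads $\sum_i\bar\omega_i\xi_i(n_i)=\zeta(|n|)$. Hence $\bar\omega_i\Delta\xi_i(n_i)=\Delta\zeta(|n|)$ for all $n$ and $i$. Because $m\ge2$, the sequence $\Delta\zeta$ is a positive constant, say $1/\delta$. Put $a_i=\delta\bar\omega_i\xi_i(0)$ and $b_i=a_i-\delta\bar\omega_i>0$. Then $\xi_i(t)=(a_i+t)/(\delta\bar\omega_i)$ and $\zeta(t)=(|a|+t)/\delta$. Consequently
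$$f_i(t)=\frac{b_i+t}{a_i+t},\qquad\frac{R(n+e_i)}{R(n)}=\frac{\bar\omega_i\xi_i(n_i)}{\zeta(|n|)}=\frac{a_i+n_i}{|a|+|n|}.$$
These are the moment ratios of the stated beta and Dirichlet laws, and bounded laws are determined by their moments. \qed

\subsection{Proof of Theorem \ref{table}}\label{prooftable}
Statements (b) and (c) are equivalent by Lemma \ref{basic}(a).

\smallskip
\emph{(b) implies (a).} Put $S=\sum_iY_i$, and let $b_{ih}$ be the exponents of $Y_i$. Fix $j\in J_h$ and $t\ge0$ with $t_j=0$. Since $Q_h$ is affine in $z_j$,
$$Q_h(\one+t+xe_j)=Q_h(\one+t)(1+\sigma x)$$
for some $\sigma>0$ depending on $t$. Under the law tilted by $e^{-t\cdot S}$, the variables $Y_{1j},\dots,Y_{mj}$ are therefore independent gamma variables with parameters $b_{ih}$ and common scale $\sigma$. So under this law $u_j$ is independent of $S_j$, and its distribution $\Dir(b_{1h},\dots,b_{mh})$ does not depend on $t$. Hence
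$$\E f(u_j)e^{-t\cdot S-xS_j}=\E f(u_j)\;\E\,e^{-t\cdot S-xS_j}$$
for bounded $f$ and $x\ge0$. Thus $u_j$ is independent of $S$, and hence of $s=S/|S|$.

\smallskip
\emph{(a) implies (b).} Theorem \ref{lukacs}, applied to each column, gives $r\sim\Dir(a_1,\dots,a_m)$ and $u_j\sim\Dir(b_{1j},\dots,b_{mj})$. Let $\Gamma$ be a gamma variable with parameter $|a|$, independent of $T$. Put $Y=\Gamma T$ and $S=\sum_iY_i=\Gamma s$. The variables $\Gamma r_i$ are independent and gamma distributed. So the rows $Y_i=\Gamma r_ic_i$ are independent, and for $z\in(0,\infty)^J$,
\begin{equation}\label{Li}
L_i(z):=\log\E\,e^{-(z-\one)\cdot Y_i}=\log\E\,(z\cdot c_i)^{-a_i}.
\end{equation}
Moreover, each $u_j$ is independent of $S$.

Let $\E_z$ refer to the law tilted by $e^{-(z-\one)\cdot S}$. Under it the rows remain independent, and $u_j$ keeps its law and remains independent of $S$. Since $Y_{ij}=S_ju_{ij}$, there are positive functions $\sigma_j(z)$ and $\tau_j(z)$ such that
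$$\E_zY_{ij}=b_{ij}\sigma_j,\qquad\E_zY_{ij}^2=b_{ij}(b_{ij}+1)\tau_j,\qquad\E_zY_{1j}Y_{2j}=b_{1j}b_{2j}\tau_j.$$
Independence of the first two rows gives $\tau_j=\sigma_j^2$. Therefore
\begin{equation}\label{pde}
\partial_jL_i=-b_{ij}\sigma_j,\qquad\partial_j^2L_i=(\partial_jL_i)^2/b_{ij}.
\end{equation}

Call two columns $j\ne j'$ \emph{linked} if $\partial_j\partial_{j'}L_i$ is not identically zero. By the first equation this does not depend on $i$. Fix $i$, write $L=L_i$, $b=b_{ij}$, $b'=b_{ij'}$, and denote derivatives by subscripts. The second equation gives $L_{jjj'}=2L_jL_{jj'}/b$ and $L_{jj'j'}=2L_{j'}L_{jj'}/b'$. Computing $L_{jjj'j'}$ from each of these yields
$$\frac2bL_{jj'}^2+\frac4{bb'}L_jL_{j'}L_{jj'}=\frac2{b'}L_{jj'}^2+\frac4{bb'}L_jL_{j'}L_{jj'}.$$
So $b_{ij}=b_{ij'}$ for linked columns.

Let $J_h$ be the connected components of the graph of links, and let $b_{ih}$ be the common value of $b_{ij}$ on $J_h$. Since mixed derivatives between components vanish, we can write
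$$L_i(z)=-\sum_hb_{ih}\log Q_h(z_{J_h}),\qquad Q_h>0,\quad Q_h(\one)=1.$$
By the first equation of \eqref{pde}, $\partial_j\log Q_h=\sigma_j>0$ for $j\in J_h$. So $Q_h$ does not depend on $i$. By the second, $\partial_j^2Q_h=0$. Thus $Q_h$ is a polynomial of degree exactly one in each variable of $J_h$. It is irreducible, because a factorization would split its variables and disconnect $J_h$.

By \eqref{Li}, $e^{L_i}$ is homogeneous of degree $-a_i$, so
$$\sum_hb_{ih}\sum_{j\in J_h}z_j\,\partial_j\log Q_h=a_i.$$
The inner sums depend on disjoint sets of variables. Hence each is constant, and each $Q_h$ is homogeneous. The coefficient of a monomial $\prod_{j\in A}z_j$ of $Q_h$ is then the value of $Q_h$ at the indicator of $A$, which is non-negative by continuity. Finally $Q=\prod_hQ_h$ has degree at least two, by \eqref{linear}. So $Q$ is a shape and (b) holds. \qed

\subsection{An auxiliary result on splitting}
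In a DAG, the rows of a two-way table are themselves products of independent vectors. The next lemma shows that a block cannot cut across such a product.

\begin{lemma}\label{split}
Let $c\sim\Dir(\alpha;Q)$, and let $J$ be partitioned into groups. Suppose that the vector of group sums of $c$ and the normalized subvectors $c^g$, one for each group $g$, are mutually independent, and that no $c^g$ is constant. Then every block of $Q$ lies within one group.
\end{lemma}
\begin{proof}
Write $c=Y/|Y|$ with $Y\sim\Gam(\alpha;Q)$, and let $Z_g=\sum_{j\in g}Y_j$. By Lemma \ref{basic}(a), the vector $Z$ and the vectors $c^g$ are mutually independent, and $Y_j=Z_gc^g_j$ for $j\in g$.

Suppose that a block $J_h$ contains $j\in g$ and $j'\in g'$, where $g\ne g'$. Put $b=b_h$ and
$$\rho=1-\partial_j\partial_{j'}Q_h(\one)/(\lambda_j\lambda_{j'})\le1.$$
We first show that $\rho\le0$.

For each block $J_{h'}$ let $d_{h'}$ be the degree of $Q_{h'}$ in the variables of $g'$, and put $\gamma=\sum_{h'}b_{h'}d_{h'}\ge b$. If $\gamma=b$, then $g'\subset J_h$ and $d_h=1$, so $c^{g'}$ is constant by \eqref{linear}. Hence $\gamma>b$. By \eqref{LT}, $\E\,e^{-tZ_{g'}}=O(t^{-\gamma})$ as $t\to\infty$. So $\E Z_{g'}^{-x}<\infty$ for $0<x<\gamma$. Since $Z_g$ has moments of all positive orders, H\"older's inequality shows that for each integer $n\ge1$ the function
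$$F_n(x)=\frac{\E\,Z_g^nZ_{g'}^{-x}}{\E Z_g^n\;\E Z_{g'}^{-x}}$$
is finite, positive and analytic on $(0,\gamma)$.

The variables $U=Y_j/\lambda_j$ and $U'=Y_{j'}/\lambda_{j'}$ have the joint Laplace transform $(1+t+t'+(1-\rho)tt')^{-b}$. Differentiating $n$ times in $t$ at zero gives
$$\E\,U^ne^{-t'U'}=(b)_n(1+t')^{-b}\Big(1-\rho+\frac{\rho}{1+t'}\Big)^n.$$
Let $0<x<b$. By independence, replacing $(Z_g,Z_{g'})$ by $(U,U')$ does not change $F_n(x)$. Integrating the last display against $t'^{\,x-1}dt'/\Gamma(x)$, we find
$$F_n(x)=\sum_{i=0}^n\binom ni\rho^i(1-\rho)^{n-i}\,\frac{(b-x)_i}{(b)_i}.$$
By analyticity this formula holds on all of $(0,\gamma)$.

Take $x=b+\varepsilon$ with $0<\varepsilon<\min(1,\gamma-b)$. Then $(b-x)_i<0$ for every $i\ge1$. If $\rho>0$, keeping only the terms $i=0,1$ gives
$$F_n(x)\le(1-\rho)^{n-1}(1-\rho-n\rho\varepsilon/b)\le0$$
for large $n$. This contradicts positivity, so $\rho\le0$.

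Now regard $Q_h$ as the generating polynomial of a random subset $A$ of $J_h$. The size of $A$ is constant. The inequality $\rho\le0$ says that the events $j\in A$ and $j'\in A$ are non-negatively correlated whenever $j$ and $j'$ lie in different groups. Thus for every group $g$,
$$\Var|A\cap g|=-\Cov(|A\cap g|,|A\setminus g|)\le0.$$
So every $Q_h$ is homogeneous in the variables of each group separately. By \eqref{LT}, the $Z_g$ are then independent, and hence so are the subvectors $Z_gc^g$ of $Y$. Applying \eqref{LT} with $t$ supported on $J_h$, we see that $Q_h$ factorizes over the groups. As $Q_h$ is irreducible, $J_h$ meets only one group.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}
Throughout, the prior has parameter independence for $\p$, and $\p'$ is another moral DAG. In part {\bf (a)} we analyse a sink of $\p'$. In {\bf (b)} we treat the pair $\p,\p'$ by induction, and in {\bf (c)} we pass to $\cP$.

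\smallskip
{\bf (a)} Let $v$ be a sink of $\p'$. Put $B=\p_v$ and $D=\ch_v$, so that $\p'_v=B\cup D$ is complete. The marginal table on $V\setminus\{v\}$ is Markov with respect to $G-v$. We call its law the \emph{reduced prior}, and we consider it with the restrictions of $\p$ and $\p'$ to $V\setminus\{v\}$.

Suppose that $D\ne\emptyset$. List its elements $w_1,\dots,w_n$ in the order given by $\p$, and put $w=w_n$. By morality, every parent of $w_t$ other than $v$ is adjacent to $v$. By acyclicity, every element of $B$ is a parent of $w_t$. Hence
\begin{equation}\label{parents}
\p_{w_t}=B\cup\{v,w_1,\dots,w_{t-1}\}.
\end{equation}
For $k\in\I_B$, let $T^k$ be the conditional table of $(X_v,X_D)$ given $X_B=k$, with rows indexed by $\I_v$ and columns by $\I_D$. By \eqref{parents}, its successive conditional vectors in the order $v,w_1,\dots,w_n$ are precisely the $\p$-vectors at $D\cup\{v\}$ whose parent configuration extends $k$. So the tables $T^k$ and the $\p$-vectors outside $D\cup\{v\}$ are mutually independent.

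Each $T^k$ satisfies the standing assumptions of Theorem \ref{table}. In particular, each entry of a normalized row is a product of independent, positive, non-constant variables, so it is not constant.

\begin{lemma}\label{step}
Parental independence holds for $\p'$ at $v$ if and only if both of the following hold.
\begin{enumerate}
\item[(S1)] The $\p$-vectors at $v,w_1,\dots,w_{n-1}$ are Dirichlet. Those at $w$ are multiaffine Dirichlet, with shapes that do not depend on the level of $X_v$.
\item[(S2)] For each $k\in\I_B$, the parameters of these vectors are given by the successive margins of one positive array $\alpha^k$ on $\I_{\{v\}\cup D}$, as they are for the Dirichlet table $\Dir(\alpha^k)$.
\end{enumerate}
In that case the reduced prior has parameter independence for $\p$. Its vectors outside $D$ are unchanged. Its vectors in $D$ are multiaffine Dirichlet with the same shapes as before, and with parameters summed over the level of $X_v$.
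\end{lemma}
\begin{proof}
Write the columns as $(g,j)$ with $g\in\I_{D\setminus\{w\}}$ and $j\in\I_w$. If $D=\{w\}$, there is a single value of $g$. We claim that (S1) and (S2) together are equivalent to the following representation.
\begin{enumerate}
\item[(R)] Each $T^k$ has the law of $Y/|Y|$, where the subvectors $Y_{ig}=(Y_{igj})_j$ are independent and $Y_{ig}\sim\Gam(\alpha^k(i,g,\cdot);Q^{k,g})$.
\end{enumerate}
Indeed, for such $Y$, Lemma \ref{basic}(a) shows that the sums $|Y_{ig}|$ are independent gamma variables, independent of the normalized subvectors. So the successive conditional vectors of $Y/|Y|$ are independent and have the laws described in (S1) and (S2). Conversely, these laws and independence determine the law of $T^k$.

The $\p'$-vectors at $v$ are the normalized columns of the tables $T^k$. The table $\bp^{B\cup D}$ determines, and is determined by, $\bp^B$ and the vectors $s^k$ of column sums of the $T^k$. Also $\bp^B$ is a function of $\p$-vectors outside $D\cup\{v\}$. Therefore parental independence at $v$ holds if and only if every $T^k$ satisfies Theorem \ref{table}(a).

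Under (R), the rows of $Y$ are independent with the common shape $\prod_gQ^{k,g}$, so Theorem \ref{table}(a) holds.

Conversely, suppose that it holds. Then $T^k$ has the form in Theorem \ref{table}(b), with some shape $Q$. Group the columns according to $g$. The normalized subvectors of a row are $\p$-vectors at $w$, and its group sums are functions of $\p$-vectors at $w_1,\dots,w_{n-1}$. So Lemma \ref{split} applies, and each block of $Q$ lies within one group. Let $Q^{k,g}$ be the product of the factors belonging to the group $g$. It has degree at least two by \eqref{linear}. This gives (R).

Finally, under (R) the vectors $\sum_iY_{ig}$ are independent, with laws
$$\Gam\Big(\sum_i\alpha^k(i,g,\cdot);Q^{k,g}\Big).$$
The argument of the first paragraph now applies to $s^k$. Its successive conditional vectors are the vectors of the reduced prior in $D$, and the remaining assertions follow.
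\end{proof}

{\bf (b)} Define the \emph{shadow} of the prior to be the following $\p$-Dirichlet law. Its parameter at $(x,k)$ is $\alpha$ if $\theta_{x|k}\sim\Dir(\alpha;Q)$ for some $Q$, and is $\one$ if $\theta_{x|k}$ is not multiaffine Dirichlet. This is well defined by Lemma \ref{basic}(c).

We prove by induction on $|V|$ that parental independence for $\p'$ is equivalent to the following two conditions.
\begin{enumerate}
\item[(A)] At each vertex $x$ with $\p_x\ne\p'_x$, the $\p$-vectors are multiaffine Dirichlet. Their shapes depend only on the coordinates in $\p_x\cap\p'_x$, and are trivial if $\p'$ binds $x$.
\item[(B)] The shadow is $\p'$-Dirichlet.
\end{enumerate}
For one vertex there is nothing to prove. Otherwise take $v$ as in part {\bf (a)}, and let (A$^-$) and (B$^-$) denote the conditions for the reduced prior. Since $v$ is a sink of $\p'$, parental independence at the other vertices is a property of the reduced prior.

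Suppose first that $D=\emptyset$. Then $v$ is a sink of both DAGs, no arrow at $v$ is reversed, and the vectors at $v$ are independent of the marginal table on $V\setminus\{v\}$. So parental independence holds at $v$, and (A), (B) are equivalent to (A$^-$), (B$^-$). The induction hypothesis applies.

Now let $D\ne\emptyset$. Parental independence implies (S1) and (S2), by Lemma \ref{step}. Conditions (A) and (B) imply them too. Indeed, all vertices of $D\cup\{v\}$ change their parents, the reversed arrow $v\to w$ shows that $\p'$ binds $v,w_1,\dots,w_{n-1}$, and $v\notin\p'_w$. So (A) gives (S1). Under (B) the shadow has parental independence for $\p'$, and Lemma \ref{step} applied to the shadow gives (S2).

We may therefore assume (S1) and (S2). By Lemma \ref{step} and the induction hypothesis, parental independence for $\p'$ is then equivalent to (A$^-$) and (B$^-$). It remains to compare these with (A) and (B).

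\emph{Conditions (B) and (B$^-$) are equivalent.} By Lemma \ref{step}, the reduction of the shadow is the shadow of the reduced prior. Under the shadow each $T^k$ is a Dirichlet table, by (S2). So its $\p'$-vectors at $v$ are independent, Dirichlet, and jointly independent of the marginal table on $V\setminus\{v\}$. Hence the shadow is $\p'$-Dirichlet if and only if its reduction is.

\emph{Conditions (A) and (A$^-$) are equivalent.} The only reversed arrows lost by deleting $v$ are the arrows $v\to w_t$. They cannot cause $\p'$ to bind a vertex $x\notin D\cup\{v\}$, because $v\notin\q_x$. Nor can they cause it to bind $w$, because no $w_t$ is a child of $w$. We now check each vertex.
\begin{itemize}
\item Outside $D\cup\{v\}$, the two conditions are identical.
\item At $v,w_1,\dots,w_{n-1}$, all vectors concerned are Dirichlet, so both conditions hold.
\item At $w$, the shapes and the set $\p_w\cap\p'_w$ are unchanged by the reduction. If $\p'_w\ne\p_w\setminus\{v\}$, the two conditions therefore agree. If $\p'_w=\p_w\setminus\{v\}$, then (A$^-$) requires nothing at $w$. In this case \eqref{same}, applied in $G-v$, shows that $w$ is not bound, so (A) at $w$ follows from (S1).
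\end{itemize}
This completes the induction.

\smallskip
{\bf (c)} Apply part {\bf (b)} to every $\p'\in\cP$. Suppose that (A) and (B) hold for all of them. Since $\cP$ is separating, each vertex $x$ has $\p'_x\ne\p_x$ for some $\p'$. So all $\p$-vectors are multiaffine Dirichlet. The conditions (B) say that the shadow is $\cP$-Dirichlet, which is (i). By (A), the shape at $x$ does not depend on the level of any parent that is missing from some $\p'_x$, which is (ii). Finally (A) and \eqref{same} give (iii).

Conversely, (i)--(iii) imply (A) and (B) for every $\p'\in\cP$. \qed

\end{document}
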